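# Privacy Amplification via Bounded Support: A Proof by Crossing Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Mahloujifar, Smith, Chaudhuri and Guo showed that rectifying or truncating the Gaussian mechanism to a fixed interval never increases its Fisher information loss (FIL) or its per-instance Rényi privacy cost. The hard case is truncation, which they treat through closed forms and a long analysis of the normalizing constant. We give a self-contained proof that needs neither. The score and the log-likelihood ratio of the truncated mechanism are themselves truncated Gaussians, each with the same scale as its Gaussian counterpart. Each density therefore exceeds its counterpart on a single interval, and both inequalities follow by subtracting a chord from a convex function. The same lines give strict inequalities and bound the whole $(\epsilon,\delta)$ curve.

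## 1 Introduction

Differential privacy (DP) measures leakage on the worst possible dataset. Per-instance DP [13] and Fisher information loss [5] measure it on the dataset actually used, so they can reward a mechanism whose leakage varies with its input. Hu et al. [7] study two such mechanisms, obtained by clipping a Gaussian output to an interval (*rectification*) or by conditioning on the interval (*truncation*). Their main result [7, Theorems 4.2 and 4.9] is that, at every input, both leak no more than the Gaussian mechanism, in FIL and in Rényi divergence.

Rectification is post-processing, so that case is routine. Truncation divides the density by the probability $Z(\theta)$ of landing in the interval. This probability depends on the private input $\theta$, and most of the work in [7] goes into controlling it.

We avoid that work by holding the inputs fixed. Then $Z$ only *shifts* the score and the log-likelihood ratio by constants. The size of the shifts is irrelevant, because a truncated Gaussian density exceeds a Gaussian density of the same scale on one interval, wherever the two are centered. The only other facts needed hold automatically: a score has mean zero, and a likelihood ratio has mean one.

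**Contributions.**

1. We deduce both inequalities for the truncated Gaussian from one sign comparison (Lemma 4.1), which is proved in full. No estimate of $Z$ and no formula for the truncated divergence is used.
2. We obtain the result of [7] for both mechanisms and all intervals, inputs, noise scales and Rényi orders (Theorems 4.2 and 4.3). Strictness and the corresponding bounds for $f$-divergences come from the same argument.

## 2 Background & Related Work

We recall the two privacy measures (Sections 2.1 and 2.2) and then discuss earlier proofs (Section 2.3).

### 2.1 Rényi Differential Privacy (RDP)

**Definition 2.1** (Per-instance RDP [7, 10, 13]). For $\alpha>1$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log \mathbb E_Q\big[(dP/dQ)^\alpha\big].$$
A mechanism $\mathcal M$ is per-instance $(\alpha,\epsilon)$-RDP at a dataset $D$ if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ whenever $D'$ is $D$ with one record added.

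### 2.2 Fisher Information Loss (FIL)

**Definition 2.2** (FIL [5]). If the output $X$ has likelihood $p(x\mid D)$, the Fisher information matrix is $\mathcal I(D)=-\mathbb E[\nabla_D^2\log p(X\mid D)]$. The FIL is $\eta=\|\mathcal I(D)\|_2^{1/2}$.

### 2.3 Earlier Proofs

**Through the normalizing constant.** Hu et al. [7] compute both privacy costs in closed form and reduce the truncated case to the concavity of $\log Z$. They prove concavity by repeatedly differentiating error-function expressions and counting roots. Fu et al. [3] had earlier used the same reduction for the Rényi bound, with Aczél's inequality for the last step.

That route can be shortened. The concavity is a special case of Prékopa's theorem [11], although citing it only moves the work elsewhere. It is also equivalent to the classical fact that truncation reduces the variance of a Gaussian (see [2, 9]). The shortest self-contained version we know is folklore and has four steps:

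1. Express $(\log Z)''$ through the truncated variance.
2. Bound that variance at every location by integrating by parts.
3. Evaluate the Rényi integral in terms of $Z(\theta)$, $Z(\theta+c)$ and $Z(\theta-(\alpha-1)c)$.
4. Apply Jensen's inequality at these three points.

Our proof replaces all four steps with Lemma 4.1.

**Through isoperimetry.** Gopi, Lee and Liu [4, Theorem 4.1 and Corollary 4.3] bound the privacy curves and Rényi divergences of strongly log-concave mechanisms. Their theorem is more general and covers the truncated Gaussian, so our $(\epsilon,\delta)$ conclusion is not new. Their proof rests on the isoperimetric inequality for strongly log-concave measures.

**Crossing arguments.** Lemma 4.1 is an instance of the classical sign-change criterion of Karlin and Novikoff [8], and the chord argument is a standard way to prove that criterion. Whitt [14] and Yu [15] apply it to log-concave density ratios. The lemma's case $h(y)=y$ is also contained in Hargé's inequality [6]. Comparing experiments through convex functions of likelihood ratios goes back to Blackwell [1]. For rectification we write out the usual proof of data processing (see [12]).

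What we add is the observation that the criterion applies directly to the truncated mechanism's likelihood ratio, as well as to its score. We are not aware of an earlier proof of the amplification theorem along these lines.

## 3 Privacy Mechanisms

Fix $\sigma>0$ and $\mathcal B=[a,b]$ with $a<b$. Let $Y\sim\mathcal N(\theta,\sigma^2)$ have density $g_\theta$.

**Definition 3.1.** The *rectified Gaussian* $\mathcal N^R(\theta,\sigma^2,\mathcal B)$ is the law of $\min\{b,\max\{a,Y\}\}$. With respect to Lebesgue measure on $(a,b)$ plus unit masses at the endpoints, its likelihood is
$$p_\theta(x)=g_\theta(x)\ \ (a<x<b),\qquad p_\theta(a)=\int_{-\infty}^a g_\theta,\qquad p_\theta(b)=\int_b^\infty g_\theta .$$

**Definition 3.2.** The *truncated Gaussian* $\mathcal N^T(\theta,\sigma^2,\mathcal B)$ is the law of $Y$ given $Y\in\mathcal B$. Its density on $\mathcal B$ is $p_\theta=g_\theta/Z(\theta)$, where $Z(\theta)=\int_a^b g_\theta$.

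We write $\mathcal N^B$ for either law. For a query $f$, the *bounded Gaussian mechanism* releases a sample of $\mathcal N^B(f(D),\sigma^2,\mathcal B)$.

We call the parameter $\sigma$ the *scale*. An affine map with slope $\lambda\neq0$ takes a truncated Gaussian of scale $\sigma$ to a truncated Gaussian of scale $|\lambda|\sigma$, since it takes Gaussians to Gaussians and intervals to intervals.

## 4 Privacy Amplification

We treat FIL in Section 4.1 and per-instance RDP in Section 4.2. Both use the following comparison, in which the two locations are unrelated.

**Lemma 4.1.** *Let $U\sim\mathcal N^T(\mu,s^2,K)$ and $V\sim\mathcal N(\mu',s^2)$ have the same scale. Let $h(y)=y$ or $h(y)=e^y$, and suppose that $\mathbb E\,h(U)=\mathbb E\,h(V)$. Then*
$$\mathbb E\,\psi(h(U))\le \mathbb E\,\psi(h(V))$$
*for every convex $\psi:h(\mathbb R)\to\mathbb R$ with $\psi(h(V))$ integrable. The inequality is strict if $\psi$ is strictly convex.*

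The proof is in Appendix A.

### 4.1 Privacy Amplification for FIL

**Setup.** Let $f$ be a twice differentiable real query and put $\theta=f(D)$. For $X\sim p_\theta$ and $Y\sim g_\theta$, the scores are
$$S=\partial_\theta\log p_\theta(X),\qquad S_0=\partial_\theta\log g_\theta(Y)=\frac{Y-\theta}{\sigma^2}.$$
We may differentiate $\int p_\theta=1$ twice under the integral, because the reference measure is finite and the derivatives are locally bounded in $\theta$, uniformly in $x$. This gives the usual identities $\mathbb E S=0$ and $-\mathbb E\,\partial_\theta^2\log p_\theta(X)=\mathbb E S^2$. If $J_f$ is the Jacobian of $f$, the chain rule then gives
$$\mathcal I(D)=\mathbb E[S^2]\,J_f^\top J_f-\mathbb E[S]\,\nabla^2f=\mathbb E[S^2]\,J_f^\top J_f. \tag{1}$$
The same formula holds for the Gaussian mechanism with $S_0$ in place of $S$.

**Theorem 4.2.** *For both $\mathcal N^R$ and $\mathcal N^T$ and every $\theta$,*
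$$\mathbb E S^2<\mathbb E S_0^2=1/\sigma^2 .$$
*Hence, for every value of $f(D)$, the FIL $\eta^B$ of the bounded mechanism and the FIL $\eta$ of the Gaussian mechanism satisfy $\eta^B\le\eta$.*

For truncation this is Lemma 4.1 with $h(y)=y$; see Appendix B.

### 4.2 Privacy Amplification for per-instance RDP

**Setup.** Fix two inputs $\theta$ and $\theta+c$. For $X\sim p_{\theta+c}$ and $Y\sim g_{\theta+c}$, the log-likelihood ratios are
$$\Lambda=\log\frac{p_\theta(X)}{p_{\theta+c}(X)},\qquad \Lambda_0=\log\frac{g_\theta(Y)}{g_{\theta+c}(Y)}=-\frac{c}{\sigma^2}\Big(Y-\theta-\frac c2\Big).$$
The supports do not depend on the input, so
$$\mathbb E\,e^{\Lambda}=\mathbb E\,e^{\Lambda_0}=1. \tag{2}$$

**Theorem 4.3.** *For both $\mathcal N^R$ and $\mathcal N^T$, all $\theta,c\in\mathbb R$ and all $\alpha>1$,*
$$D_\alpha\big(\mathcal N^B(\theta,\sigma^2,\mathcal B)\,\|\,\mathcal N^B(\theta+c,\sigma^2,\mathcal B)\big)\le D_\alpha\big(\mathcal N(\theta,\sigma^2)\,\|\,\mathcal N(\theta+c,\sigma^2)\big),$$
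*with strict inequality if $c\ne0$. More generally, for every convex $\psi:(0,\infty)\to\mathbb R$ with $\psi(e^{\Lambda_0})$ integrable,*
$$\mathbb E\,\psi(e^\Lambda)\le\mathbb E\,\psi(e^{\Lambda_0}). \tag{3}$$

For truncation this is Lemma 4.1 with $h(y)=e^y$; see Appendix C.

Since $c$ may have either sign, both orders of the divergence's arguments are covered. For $\psi(t)=(t-e^\epsilon)_+$, each side of (3) equals $\sup_A\{P(A)-e^\epsilon Q(A)\}$ for the corresponding pair $(P,Q)$. So the Gaussian $(\epsilon,\delta)$ guarantees carry over as well.

## 5 Tensorization

As in [7], a vector query is released by applying the scalar mechanism independently to each coordinate.

**Proposition 5.1.** *Let $f$ take values in $\mathbb R^d$, and let $\mathcal M$ be either bounded Gaussian mechanism on $[a,b]^d$. For all datasets $D,D'$ and all $\alpha>1$,*
$$D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\frac{\alpha\|f(D)-f(D')\|_2^2}{2\sigma^2}.$$
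*If $f$ is twice differentiable, then also $\mathcal I(D)\preceq J_f^\top J_f/\sigma^2$.*

The proof is in Appendix D. In particular, if adding a record to $D$ moves $f$ by at most $C$ in Euclidean norm, then $\mathcal M$ is per-instance $(\alpha,\alpha C^2/(2\sigma^2))$-RDP at $D$.

## 6 Conclusion & Future Work

Amplification by truncation follows from the sign pattern of a difference of two densities. The closed forms of [7] remain useful for computing how large the gain is at a given input, but they are not needed to prove that there is a gain. Equation (4) below writes the gap in Lemma 4.1 as an integral of constant sign. Restricting that integral to a convenient region may give cheap lower bounds on the gain for use in accounting.

## Appendix A: Proof of Lemma 4.1

Let $p$ and $q$ be the densities of $U$ and $V$. Off $K$ we have $p=0<q$. On $K$ the quadratic terms in the exponents cancel, so $\log(p/q)$ is affine. Hence $\{p>q\}$ is a subinterval of $K$. It has positive length because $\int p=\int q$. Call its endpoints $u<v$.

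Let $\ell$ be the affine function that agrees with $\psi$ at $h(u)$ and $h(v)$. Since $\psi$ is convex and $h$ is increasing, $w=(\psi-\ell)\circ h$ is nonpositive on $(u,v)$ and nonnegative elsewhere. Thus $w\,(p-q)\le0$ everywhere. The hypothesis gives $\mathbb E\,\ell(h(U))=\mathbb E\,\ell(h(V))$, so
$$\mathbb E\,\psi(h(U))-\mathbb E\,\psi(h(V))=\int_{\mathbb R} w\,(p-q)\le0. \tag{4}$$
If $\psi$ is strictly convex, the integrand is negative off $K$, so the inequality is strict. ∎

## Appendix B: Proof of Theorem 4.2

**Truncated Gaussian.** Here $S=X/\sigma^2+\text{const}$. So $S$ is a truncated Gaussian and $S_0$ is a Gaussian, both of scale $1/\sigma$ and mean zero. Lemma 4.1 with $h(y)=y$ and $\psi(t)=t^2$ gives $\mathbb E S^2<\mathbb E S_0^2$.

**Rectified Gaussian.** Take $X$ to be $Y$ clipped to $\mathcal B$. If $a<X<b$, then $S=S_0$. If $X$ is an endpoint and $T$ is the tail clipped to it, then
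$$S=\frac{\int_T\partial_\theta g_\theta}{\int_T g_\theta}=\mathbb E[S_0\mid Y\in T].$$
Thus $S=\mathbb E[S_0\mid X]$, and Jensen's inequality gives $\mathbb E S^2\le\mathbb E S_0^2$. It is strict because $S_0$ is not almost surely constant on a tail.

In both cases $\eta^B\le\eta$ follows from (1). ∎

## Appendix C: Proof of Theorem 4.3

The case $c=0$ is trivial, so assume $c\neq0$. We prove (3), with strict inequality for strictly convex $\psi$. The Rényi bound then follows by taking $\psi(t)=t^\alpha$ and applying $\frac1{\alpha-1}\log$ to both sides.

**Truncated Gaussian.** Here $\Lambda=-cX/\sigma^2+\text{const}$. So $\Lambda$ is a truncated Gaussian and $\Lambda_0$ is a Gaussian, both of scale $|c|/\sigma$. By (2), Lemma 4.1 applies with $h(y)=e^y$, and its conclusion is the claim.

**Rectified Gaussian.** Again take $X$ to be $Y$ clipped to $\mathcal B$. If $a<X<b$, then $\Lambda=\Lambda_0$. At an endpoint with tail $T$,
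$$e^\Lambda=\frac{\int_T g_\theta}{\int_T g_{\theta+c}}=\mathbb E[e^{\Lambda_0}\mid Y\in T].$$
Thus $e^\Lambda=\mathbb E[e^{\Lambda_0}\mid X]$, and (3) is Jensen's inequality. It is strict for strictly convex $\psi$ because $\Lambda_0$ is not almost surely constant on a tail. ∎

## Appendix D: Proof of Proposition 5.1

The likelihood ratio is a product of independent factors, so $D_\alpha$ is the sum of the coordinate divergences. Bound each by Theorem 4.3, and use $D_\alpha(\mathcal N(\theta,\sigma^2)\|\mathcal N(\theta+c,\sigma^2))=\alpha c^2/(2\sigma^2)$ [10, Proposition 7].

The log-likelihood is a sum over coordinates. Writing $S_j$ for the score of coordinate $j$, equation (1) and Theorem 4.2 give
$$\mathcal I(D)=\sum_j\mathbb E[S_j^2]\,J_{f_j}^\top J_{f_j}\preceq\frac1{\sigma^2}\sum_jJ_{f_j}^\top J_{f_j}=\frac{J_f^\top J_f}{\sigma^2}. \qquad ∎$$
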